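# Sharp Limits of Kalman Time Scale Generation for Second-Order Clock Ensembles with Added Long-Memory Frequency Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For atomic clocks with white and random walk frequency noise, Ishizaki, Kawaguchi, Yano and Hanado showed that the Kalman filter has a stationary form and that its time scale is an explicit ensemble mean. We determine how far these results extend when a Gaussian mixture of Markov frequency noises is added. The added noise has one spectral shape for all clocks, its variance grows at most like a power less than one, and its intensities are not proportional to the random walk intensities.

The Kalman gain of the unobservable phase converges if and only if the added noise has bounded variance. The Kalman time scale is an explicit ensemble mean, up to a frequency offset and an error of bounded variance, if and only if the autocovariance of that noise is also square summable. Flicker frequency noise violates both conditions. The Allan variance at a fixed averaging time $m$ and filter age $k$ is then asymptotic to $\kappa^2(\log k)^2/m$, with an explicit $\kappa>0$, and eventually exceeds that of every clock.

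Under flicker noise, every real-time algorithm faces a conflict between time error and stability. Keeping the one-step Allan variance within $\alpha$ of its minimum costs an excess mean-square time error of $\frac34(2\alpha)^{-1/3}(\kappa\log k)^{8/3}$ in the limit superior. Physical frequency regulation attains this constant.

## 1 Introduction

### 1.1 Background

Only the differences between atomic clocks can be measured, so the error covariance of an ensemble Kalman filter diverges [2], [3]. For second-order clocks, Ishizaki et al. [1] showed that the divergence can be separated from the algorithm.

Their Theorem 1 gives a stationary gain. Their Theorem 3 shows that the unobservable part of this gain vanishes for a particular weight $q_\infty$, which identifies the Kalman time scale with an explicit ensemble mean (EEM). Their Theorem 4 steers the clocks to within a bounded variance of that mean. Dey et al. [4] recently extended the stationary filter and EEM synchronization to mixed second- and third-order ensembles.

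These models omit flicker frequency noise, which produces the flat part of a measured Allan variance. Davis, Greenhall and Stacey [5] included it in an ensemble filter through a finite sum of Markov processes. Kryhin et al. [6] studied causal filtering with exact power-law spectra, but for a signal of finite variance, which excludes the unobservable phase.

The poor short-term stability of the Kalman time scale is well known, and it motivated Greenhall's modified algorithms [7]. In the model of [1], this loss settles to a finite value. We show that flicker noise makes it grow without bound. To our knowledge, this growth law, the two thresholds and the lower bounds below are new.

### 1.2 Contributions

All results concern the Gaussian model of Section 2.1, with added intensities not proportional to the random walk intensities.

- We find the size of the unobservable Kalman gain and a necessary and sufficient condition for its convergence.
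- We derive the resulting Allan variance. Even one extra Markov state per clock, changing all clock Allan variances by an arbitrarily small fraction, can make the steady-state Kalman time scale arbitrarily unstable.
- We give a necessary and sufficient condition for the Kalman time scale to be an EEM.
- For power-law noise at or beyond flicker, we prove sharp lower bounds on the time error of stable time scales. They cover nonlinear and time-varying algorithms.

For added noise with frequency spectrum of order $|\omega|^{-\gamma}$ near zero, the Kalman filter behaves as follows at age $k$.

| Exponent | Phase gain | EEM | Allan variance at fixed averaging time |
|---|---|---|---|
| $0<\gamma<1/2$ | converges | yes | bounded |
| $1/2\le\gamma<1$ | converges | no | bounded |
| $\gamma=1$ (flicker) | order $\log k$ | no | order $(\log k)^2$ |
| $1<\gamma<2$ | order $k^{\gamma-1}$ | no | order $k^{2\gamma-2}$ |

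### 1.3 Mathematical Preliminaries

#### 1.3.1 Symbols

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$. We write $\|X\|:=(\mathbb E|X|^2)^{1/2}$, $\langle j\rangle:=1+|j|$, and

$$\triangle_m^2x[k]:=x[k+2m]-2x[k+m]+x[k].$$

A weight is a vector $q\in\mathbb R^N$ with $q^{\sf T}\mathbf 1=1$. For $p>1$, we often use the convolution bound

$$\sum_{j\in\mathbb Z}\langle i-j\rangle^{-p}\langle j\rangle^{-p}=O(\langle i\rangle^{-p}).\tag{1}$$

#### 1.3.2 Matrices with Off-Diagonal Decay

Jaffard's theorem [8] states the following. If $p>1$, $G_{ij}=O(\langle i-j\rangle^{-p})$, and $G$ is invertible on $\ell^2(\mathbb Z)$, then $(G^{-1})_{ij}=O(\langle i-j\rangle^{-p})$.

We need a uniform version. Suppose that a family of finite symmetric matrices satisfies $C^{-1}I\preceq G\preceq CI$ and $|G_{ij}|\le C\langle i-j\rangle^{-p}$. Then the inverses satisfy the decay bound with a common constant. Otherwise, choose members whose constants tend to infinity and place them along one block diagonal, completed by the identity. This contradicts Jaffard's theorem. The stacking argument is familiar from finite section theory [9], and it also applies to blocks of fixed size.

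## 2 Problem Setting

### 2.1 Ensemble Clock Model

Take the sampling interval as the unit of time. For $k\ge0$, the readings $h[k]\in\mathbb R^N$ of $N\ge2$ free-running clocks and the measurements $y[k]$ obey

$$
\begin{aligned}
x_1[k+1]&=x_1[k]+x_2[k]+v_1[k],& x_2[k+1]&=x_2[k]+v_2[k],\\
h[k]&=x_1[k]+\sum_{j=0}^{k-1}\phi[j],& y[k]&=Vh[k]+w[k].
\end{aligned}\tag{2}
$$

Here $V\in\mathbb R^{(N-1)\times N}$ has kernel spanned by $\mathbf 1$. The initial state $x[0]$ and the sequences $v,w,\phi$ are independent, zero-mean and Gaussian. The initial covariance is arbitrary. The sequence $w$ is white with covariance $R\succ0$, and $v=(v_1,v_2)$ is white with covariance

$$Q=\begin{bmatrix}\Sigma_1+\Sigma_2/3&\Sigma_2/2\\ \Sigma_2/2&\Sigma_2\end{bmatrix}.$$

We write $\Sigma_j={\sf diag}(\sigma_{j1}^2,\dots,\sigma_{jN}^2)$ for $j=1,2,3$ and assume $\Sigma_2\succ0$, so that $Q\succ0$. Without $\phi$, this is the model of [1].

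The added frequency noise has covariance

$$\mathbb E\bigl[\phi[a]\phi[b]^{\sf T}\bigr]=\bigl(f(a)+f(b)-f(|a-b|)\bigr)\Sigma_3,\tag{3}$$

where

$$f(t)=\int_{(0,\infty)}(1-e^{-\lambda t})\,\mu(d\lambda),\qquad f(t)\le Mt^\theta\quad(t\ge1),\tag{4}$$

for a nonnegative measure $\mu$ and constants $M>0$ and $0<\theta<1$.

Thus $\phi$ is a mixture of stationary first-order Markov noises, each measured from its initial value. Its variance is bounded exactly when $f(\infty)<\infty$. The underlying stationary noise then has autocovariance $r(j)\Sigma_3$, where $r(j):=f(\infty)-f(j)$.

Power-law noise with exponent $0<\gamma<2$ corresponds to $\mu(d\lambda)=\lambda^{-\gamma}e^{-\lambda}d\lambda/\Gamma(2-\gamma)$, that is,

$$f_\gamma(t):=\int_0^t(1+s)^{\gamma-2}\,ds.$$

Flicker noise is $f_1(t)=\log(1+t)$.

By (4), $f$ is nondecreasing and concave with $f(0)=0$, hence subadditive. Also $|f''|$ is nonincreasing, $tf'(t)\le f(t)$, and $t^2|f''(t)|\le2f(t)$. Put

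$$p:=2-\theta>1,\qquad \delta_n:=f(n)-f(n-1),\qquad F(t):=f(t)-tf'(t).$$

Monotone convergence shows that $F(t)$ increases to $f(\infty)$.

### 2.2 Kalman Time Scale

Let $P_k$ denote conditional expectation given $y[0],\dots,y[k]$, with $P_{-1}:=\mathbb E$, and let $\pi_k:=P_k-P_{k-1}$. The $\pi_k$ are mutually orthogonal projections. If $\mu$ consists of finitely many atoms, the estimates are computed by the ordinary Kalman recursion. We use the name Kalman filter in the general case too.

Fix a weight $q$ and define

$$z_q[k]:=q^{\sf T}h[k],\qquad \varepsilon[k]:=(I-P_k)z_q[k].$$

We call $\varepsilon$ the Kalman time scale. The choice in [1] is $q=\mathbf 1/N$. The long-term optimal weight of [1] is

$$q_\infty:=\sigma_*^2\Sigma_2^{-1}\mathbf 1,\qquad \sigma_*^2:=(\mathbf 1^{\sf T}\Sigma_2^{-1}\mathbf 1)^{-1},$$

and we abbreviate $z:=z_{q_\infty}$. Since $q-q_\infty=V^{\sf T}\chi$ for some $\chi$,

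$$z_q[k]-z[k]=\chi^{\sf T}(y[k]-w[k]).\tag{5}$$

Hence the choice of $q$ changes $\varepsilon$ only by a term of bounded variance.

Let $\Omega_k$ be the covariance of the innovation $\pi_ky[k]$. The gain $H[k]$ of the unobservable phase and the size $L[k]$ of its update are defined by

$$\pi_kz[k]=H[k]\,\pi_ky[k],\qquad L[k]:=\|\pi_kz[k]\|.$$

Our results depend on the dispersion of the ratios $\rho_i:=\sigma_{3i}^2/\sigma_{2i}^2$ through

$$\kappa^2:=\sigma_*^2\sum_{i=1}^Nq_{\infty,i}\bigl(\rho_i-q_\infty^{\sf T}\rho\bigr)^2.\tag{6}$$

Thus $\kappa>0$ unless $\Sigma_3$ is a multiple of $\Sigma_2$.

Until the end of Section 4.1, constants denoted by $C$ or implied by $O(\cdot)$ depend only on $\Sigma_1,\Sigma_2,\Sigma_3,R,V,q,M,\theta$ and the initial covariance. In particular, they are uniform over all $f$ satisfying (4).

### 2.3 Problems to Discuss

The Allan variance of a time scale $\zeta$ at averaging time $m$ and age $k$ is

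$$\sigma_{\sf A}^2(m,k;\zeta):=\frac{\|\triangle_m^2\zeta[k]\|^2}{2m^2}.$$

For a free-running clock or a fixed ensemble mean, it does not depend on $k$. We ask four questions.

- **Q1** For which added noises does the Kalman gain converge?
- **Q2** How unstable can the Kalman time scale become?
- **Q3** For which added noises is it still an EEM?
- **Q4** How closely can any stable time scale approach its time error?

Section 3 answers Q1. Sections 4.1, 4.2 and 4.3 answer the other three in order.

## 3 Analysis of the Kalman Gain

### 3.1 Innovations of Differenced Measurements

Define $d[0]:=h[0]$, $d[1]:=h[1]-h[0]$, and $d[s]:=\triangle_1^2h[s-2]$ for $s\ge2$. Define $D[s]$ from $y$ in the same way. Let $G_k$ be the covariance matrix of $(D[0],\dots,D[k])$, and put

$$\nu[k]:=\Omega_k^{-1/2}\pi_ky[k],\qquad S:=V\Sigma_2V^{\sf T}.$$

Every zero-mean scalar $X$ that is jointly Gaussian with the measurements satisfies $\pi_kX=\mathbb E[\nu[k]X]^{\sf T}\nu[k]$.

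**Lemma 1.** For the model (2)–(4), the following hold.

1. The matrices $G_k$ and $\Omega_k$ lie between $C^{-1}I$ and $CI$.
2. We have $\nu[k]=\sum_{s=0}^kA_{ks}D[s]$ with $|A_{ks}|\le C\langle k-s\rangle^{-p}$. For fixed $j$, both $\Omega_k$ and $A_{k,k-j}$ converge as $k\to\infty$.
3. For all nonnegative indices,
$$\|\pi_nd[s]\|\le C\langle n-s\rangle^{-p},\qquad \|\pi_n(z_q[k]-z[n])\|\le C\langle k-n\rangle.\tag{7}$$
4. For $k\ge2$, the sum $\bar A_k:=\sum_{s=2}^kA_{ks}$ satisfies $\bar A_kS\bar A_k^{\sf T}=I+O(k^{1-p})$.

*Proof.* For $s\ge2$,

$$d[s]=v_2[s-2]+v_1[s-1]-v_1[s-2]+\phi[s-1]-\phi[s-2].\tag{8}$$

The increments of $\phi$ have autocovariance

$$\bigl(f(|j+1|)-2f(|j|)+f(|j-1|)\bigr)\Sigma_3.$$

This is $O(\langle j\rangle^{-p})$, and its sum over $j\in\mathbb Z$ is zero because $\delta_n\to0$. Hence $(D[s])_{s\ge2}$ is stationary and its autocovariances sum to $S$. Moreover, all covariances between $(d[s],D[s])$ and $(d[s'],D[s'])$ are $O(\langle s-s'\rangle^{-p})$, including those with indices 0 and 1.

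*Part 1.* The decay gives $G_k\preceq CI$. For the lower bound, consider a finite sum $X=\sum_st_s^{\sf T}D[s]$. The coefficient vector of $v_2[s-2]$ is $V^{\sf T}t_s$. Those of $w[0]$ and $w[1]$ are $t_0-t_1+t_2$ and $t_1-2t_2+t_3$. Since $Q$, $R$ and $VV^{\sf T}$ are positive definite,

$$C\|X\|^2\ge\sum_{s\ge2}|t_s|^2+|t_0-t_1+t_2|^2+|t_1-2t_2+t_3|^2.$$

The right side is at least a constant multiple of $\sum_s|t_s|^2$. The bounds on $\Omega_k$ follow from $\Omega_k^{-1}=(G_k^{-1})_{kk}$.

*Part 2.* The normal equations give $A_{ks}=\Omega_k^{1/2}(G_k^{-1})_{ks}$, so the decay follows from Section 1.3.2.

Reverse the block indices of $G_k$ and extend it by the identity to an operator $G_k'$ on one-sided $\ell^2$. Stationarity and decay imply that $G_k'$ converges strongly to a block Toeplitz operator $G'\succeq C^{-1}I$. The identity

$$G_k'^{-1}-G'^{-1}=G_k'^{-1}(G'-G_k')G'^{-1}$$

shows that the inverses converge strongly. Thus $(G_k^{-1})_{k,k-j}$ converges, as required.

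*Part 3.* The first bound follows from Part 2 and (1). Since $h[k]-h[k-1]=\sum_{s=1}^kd[s]$, it gives $\|\pi_n(h[k]-h[k-1])\|\le C$. By (5) and Part 1, $\|\pi_n(z_q[n]-z[n])\|\le C$. The second bound follows by summation.

*Part 4.* Extend $(D[s])_{s\ge2}$ to a two-sided stationary sequence $\tilde D$, and put $U_l:=\sum_{s=2}^kA_{ks}\tilde D[s-l]$. Then

$$\sum_{l\in\mathbb Z}\mathbb E[U_0U_l^{\sf T}]=\bar A_kS\bar A_k^{\sf T}.$$

Since $U_0=\nu[k]-A_{k0}D[0]-A_{k1}D[1]$, the term $l=0$ is $I+O(k^{-p})$.

For $2\le s<k$, orthogonality of $\nu[k]$ to the past gives $\mathbb E[U_0\tilde D[s]^{\sf T}]=O(k^{-p}s^{-p})$. For $s\le1$, this covariance is $O(\langle k-s\rangle^{-p})$ by (1). Its norms therefore sum to $O(k^{1-p})$ over $s<k$.

Each $U_l$ with $l\ge1$ involves only indices less than $k$, and $\sum_s|A_{ks}|\le C$. So the terms with $l\ge1$ total $O(k^{1-p})$. The terms with $l\le-1$ are their transposes. ∎

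### 3.2 Covariance with the Unobservable Phase

Put $\psi:=V\Sigma_3q_\infty$.

**Lemma 2.** We have $\psi^{\sf T}S^{-1}\psi=\kappa^2$. For $2\le s\le k$,

$$\mathbb E[D[s]z[k]]=\bigl\{f(k-s+1)-f(s-1)+k\delta_{s-1}\bigr\}\psi.\tag{9}$$

For $s=0,1$, this covariance is an affine function of $k\ge1$ whose coefficients do not depend on $f$.

*Proof.* The first claim follows from $\psi=\sigma_*^2V\rho$ and the projection identity

$$V^{\sf T}S^{-1}V=\Sigma_2^{-1}-\sigma_*^2\Sigma_2^{-1}\mathbf 1\mathbf 1^{\sf T}\Sigma_2^{-1}.$$

Next, use

$$h[k]=x_1[0]+kx_2[0]+\sum_{j=0}^{k-1}\bigl(v_1[j]+(k-1-j)v_2[j]+\phi[j]\bigr).$$

By (8), the contribution of $v$ to $\mathbb E[d[s]h[k]^{\sf T}]$ is $(k-s+1)\Sigma_2$. It disappears from (9) because $V\Sigma_2q_\infty=0$. By (3), the contribution of $\phi$ is $\Sigma_3$ times

$$\sum_{j=0}^{k-1}\bigl\{\delta_{s-1}+f(|j-s+2|)-f(|j-s+1|)\bigr\},$$

which telescopes to the braces in (9). Finally, $D[0]$ and $D[1]$ involve only $x[0]$, $v_1[0]$, $w[0]$ and $w[1]$. This gives the last claim. ∎

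The cancellation $V\Sigma_2q_\infty=0$ is the mechanism found in [1, Theorem 3]. Equation (9) is the part that survives it.

### 3.3 Growth of the Gain

**Theorem 1.** For the model (2)–(4) and $k\ge2$,

$$\bigl|L[k]-\kappa F(k)\bigr|\le C\Bigl(k^{1-p}+\sum_{j=1}^kj^{-p}f(j)\Bigr).\tag{10}$$

In particular, $L[k]=\kappa F(k)+O(1)$ if $\theta<1/2$. If $\kappa>0$, then $H[k]$ converges when $f(\infty)<\infty$ and is unbounded otherwise.

*Proof.* Set $j=k-s+1$. The braces in (9) equal $-F(k)+\mathcal R_j$, where

$$\mathcal R_j:=f(j)+\bigl(f(k)-f(k-j)\bigr)+k\bigl(\delta_{k-j}-f'(k)\bigr).$$

The indices $s=0,1$ contribute $O(k^{1-p})$ to $\mathbb E[\nu[k]z[k]]$. Therefore

$$\mathbb E[\nu[k]z[k]]=-F(k)\bar A_k\psi+\sum_{j=1}^{k-1}\mathcal R_jA_{k,k-j+1}\psi+O(k^{1-p}).\tag{11}$$

The norm of the left side is $L[k]$.

The three terms of $\mathcal R_j$ are nonnegative, and each of the first two is at most $f(j)$. For $j\le k/4$, we have $k-j-1\ge k/2$, so the third is at most

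$$k(j+1)|f''(k/2)|\le16jf(k)/k\le16f(j).\tag{12}$$

For $j>k/4$, the total contribution of the third terms to (11) is at most

$$Ck^{1-p}\sum_{j=1}^{k-1}\delta_{k-j}\le Ck^{1-p}f(k).$$

By Lemma 1(4), all singular values of the square matrix $\bar A_kS^{1/2}$ are $1+O(k^{1-p})$. Lemma 2 then gives $|\bar A_k\psi|=\kappa+O(k^{1-p})$. Finally, $F(k)\le f(k)$, and concavity gives

$$k^{1-p}f(k)\le C\sum_{k/2\le j\le k}j^{-p}f(j).$$

This proves (10). If $\theta<1/2$, the sum in (10) is at most $M\sum_jj^{2\theta-2}<\infty$.

For the last claim, note that $H[k]^{\sf T}=\Omega_k^{-1/2}\mathbb E[\nu[k]z[k]]$. Suppose first that $f$ is bounded. By (12), $\mathcal R_j\to f(j)$ for each fixed $j$, and $\mathcal R_j$ is uniformly bounded for $j\le k/4$. The remaining indices contribute $O(k^{1-p}f(\infty))$. Lemma 1(2) and dominated convergence show that (11), and hence $H[k]$, converges.

Suppose now that $f$ is unbounded. The right side of (10) is $o(f(k))$ by dominated convergence. Moreover,

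$$\limsup_{k\to\infty}F(k)/f(k)\ge1-\theta.$$

Otherwise $kf'(k)\ge\theta'f(k)$ for some $\theta'>\theta$ and all large $k$. Concavity would give $f(k-1)\le(1-\theta'/k)f(k)$, so $f(k)$ would grow at least like $k^{\theta'}$, contrary to (4). Thus $L[k]$ and $H[k]$ are unbounded. ∎

Theorem 1 answers **Q1**. By (7), no other ensemble mean weight removes the divergence.

For $f=f_\gamma$ with $1\le\gamma<2$ and $\kappa>0$, we obtain $L[k]\sim\ell_k$, where

$$\ell_k:=\begin{cases}\kappa\log k,&\gamma=1,\\[2pt] \kappa\dfrac{2-\gamma}{\gamma-1}\,k^{\gamma-1},&1<\gamma<2.\end{cases}\tag{13}$$

For flicker noise, the sharper estimate $L[k]=\kappa\log k+O(1)$ holds. Its leading term is independent of the white frequency noise, the measurement noise, the choice of $V$ and the initial covariance.

## 4 Limits of Time Scale Generation

### 4.1 Allan Variance of the Kalman Time Scale

#### 4.1.1 General Estimate

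Second differences at averaging time $m$ can be expanded as

$$\triangle_m^2z_q[k]=\sum_{s=k+2}^{k+2m}t_s\,q^{\sf T}d[s],\qquad t_s:=m-|s-k-m-1|.\tag{14}$$

The covariance operator of $d$ is bounded, so $\|\triangle_m^2z_q[k]\|\le Cm^{3/2}$.

**Theorem 2.** For the model (2)–(4), $k\ge0$ and $m\ge1$, let $\bar L^2:=\frac1{2m}\sum_{n=k+1}^{k+2m}L[n]^2$. Then

$$\Bigl|\sigma_{\sf A}(m,k;\varepsilon)-\frac{\bar L}{\sqrt m}\Bigr|\le C\sqrt m.\tag{15}$$

In particular, for flicker noise with $\kappa>0$ and every fixed $m$,

$$\sigma_{\sf A}^2(m,k;\varepsilon)\sim\frac{\kappa^2(\log k)^2}{m}\qquad(k\to\infty).$$

*Proof.* Expressing $P_k$ and $P_{k+m}$ through $P_{k+2m}$ gives

$$
\begin{aligned}
\triangle_m^2\varepsilon[k]={}&(I-P_{k+2m})\triangle_m^2z_q[k]+\sum_{n=k+1}^{k+m}\pi_nz_q[k]\\
&+\sum_{n=k+m+1}^{k+2m}\pi_n\bigl(z_q[k]-2z_q[k+m]\bigr).
\end{aligned}
$$

The first term has norm $O(m^{3/2})$. By (7), each term of the first sum differs from $\pi_nz[n]$ by $O(m)$ in norm. Each term of the second sum differs from $-\pi_nz[n]$ by $O(m)$. These $2m$ errors are mutually orthogonal, as are the main terms. Hence

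$$\|\triangle_m^2\varepsilon[k]\|=\sqrt{2m}\,\bar L+O(m^{3/2}).$$

Division by $\sqrt2\,m$ proves (15). The flicker case follows from (13). ∎

The leading term is the Allan variance of a white frequency noise of intensity $L[k]^2$, produced by the filter itself. Under flicker noise with $\kappa>0$, the Kalman time scale therefore becomes less stable than every free-running clock at each fixed averaging time. This answers **Q2**.

#### 4.1.2 Finite-Dimensional Examples

The constants in (10) and (15) are uniform in $f$. For bounded $f$ and $\theta<1/2$, every limit point of $\sigma_{\sf A}(m,k;\varepsilon)$ as $k\to\infty$ is thus

$$\frac{\kappa f(\infty)}{\sqrt m}+O(\sqrt m).\tag{16}$$

Assume $\kappa>0$. In both examples below, the filter is an ordinary finite-dimensional Kalman filter.

**Example 1 (refining a flicker model).** Take

$$f(t)=\sum_{j=1}^K\bigl(1-e^{-t/2^j}\bigr),$$

a Markov approximation of flicker noise over $K$ octaves. Since $f(t)\le2+\log_2t$ for $t\ge1$, condition (4) holds with $\theta=1/3$ and one $M$ for all $K$. By (16), the steady-state Allan variance at fixed $m$ is asymptotic to $\kappa^2K^2/m$ as $K\to\infty$.

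**Example 2 (one extra state).** Take

$$f(t)=T^{1/3}(1-e^{-t/T})\le t^{1/3}.$$

The added second difference of clock $i$ is a sum of $m$ terms $\phi_i[j+m]-\phi_i[j]$. Its contribution to the Allan variance is therefore at most $\sigma_{3i}^2f(m)\le\sigma_{3i}^2mT^{-2/3}$. The original Allan variance is at least $\sigma_{2i}^2m/3$.

The relative change is thus at most $3\rho_iT^{-2/3}$, uniformly over all averaging times. Yet (16) makes the steady-state Allan variance of the Kalman time scale asymptotic to $\kappa^2T^{2/3}/m$ as $T\to\infty$. No tolerance on the clocks' Allan variance curves can therefore guarantee the Kalman performance predicted by the second-order model.

### 4.2 When Kalman Filtering Is an Explicit Ensemble Mean

We say that $\varepsilon$ *is an EEM with weight $q'$* if some square-integrable random variable $\xi$ satisfies

$$\sup_k\|\varepsilon[k]-z_{q'}[k]+k\xi\|<\infty.\tag{17}$$

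The constant frequency offset $\xi$ absorbs the start-up transient and has no effect on the Allan variance. From now on, constants may also depend on $f$ and on the time scale under discussion.

**Theorem 3.** For the model (2)–(4) with $\kappa>0$, condition (17) holds if and only if

$$q'=q_\infty,\qquad f(\infty)<\infty,\qquad \sum_{j\ge1}r(j)^2<\infty.$$

For power-law noise, the last two conditions together are equivalent to $\gamma<1/2$.

*Proof.* By (5), we may take $\varepsilon=z-\hat z$ with $\hat z[k]:=P_kz[k]$.

*Necessity.* Lemmas 1(1) and 2 give

$$\|\hat z[k]\|^2\le C\sum_{s=0}^k\bigl|\mathbb E[D[s]z[k]]\bigr|^2\le C\Bigl(k^2+kf(k)^2+k^2\sum_{n=1}^{k-1}\delta_n^2\Bigr)=o(k^3).$$

If $q'\ne q_\infty$, the random walk noise makes $\|z[k]-z_{q'}[k]\|^2$ at least a positive multiple of $k^3$. So (17) forces $q'=q_\infty$. It then implies $\|\triangle_m^2\hat z[k]\|\le C$ for all $k$ and $m$.

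For $2\le s\le k\le n$, we have $\mathbb E[D[s]\hat z[n]]=\mathbb E[D[s]z[n]]$. Thus (9) yields

$$\mathbb E\bigl[D[s]\,\triangle_m^2\hat z[k]\bigr]=\triangle_m^2f(k-s+1)\,\psi.$$

Since $G_k\preceq CI$, the squared norms of these covariances sum to at most $C\|\triangle_m^2\hat z[k]\|^2$. Letting $k\to\infty$ and using $\psi\ne0$, we obtain

$$\sup_m\sum_{j\ge1}\bigl(\triangle_m^2f(j)\bigr)^2<\infty.$$

Put $\bar f_m:=2f(m)-f(2m)$. Because $f'\to0$, for fixed $j$ we have $\triangle_m^2f(j)=f(j)-\bar f_m+o(1)$ as $m\to\infty$. Hence $\bar f_m$ is bounded, and a subsequence converges to some $\bar f$. Fatou's lemma gives $\sum_j(f(j)-\bar f)^2<\infty$. Therefore $\bar f=f(\infty)$ and $r$ is square summable.

*Sufficiency.* Since $f$ is bounded, we may choose $\theta=1/2$, so $p=3/2$. Monotonicity and square summability give $r(j)=O(j^{-1/2})$. Convexity of $r$ then gives $\delta_n=O(n^{-3/2})$.

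The braces in (9) equal $k\delta_{s-1}+r(s-1)-r(k-s+1)$. By Lemma 1(2), (1) and Young's inequality, for $k\ge1$ and $0\le n\le k$ we can therefore write

$$\mathbb E[\nu[n]z[k]]=k\beta_n+\varrho_{nk},\qquad |\beta_n|\le C\langle n\rangle^{-3/2},\qquad \sum_{n=0}^k|\varrho_{nk}|^2\le C,$$

where $\beta_n$ does not depend on $k$. With $\xi:=\sum_{n\ge0}\beta_n^{\sf T}\nu[n]$,

$$\|\hat z[k]-k\xi\|^2=\sum_{n\le k}|\varrho_{nk}|^2+k^2\sum_{n>k}|\beta_n|^2\le C.$$

This is (17).

Finally, $f_\gamma$ is bounded exactly when $\gamma<1$, and then $r(j)=(1+j)^{\gamma-1}/(1-\gamma)$. ∎

Theorem 3 answers **Q3**. The EEM interpretation in [1] survives any finite number of added Markov states. Along the power laws, it fails at $\gamma=1/2$, before the gain begins to diverge.

### 4.3 Balancing Time Error and Stability

#### 4.3.1 General Real-Time Algorithms

A *real-time time scale* is a sequence $\zeta[k]=z_q[k]+c[k]$, where $c[k]$ is any square-integrable function of $y[0],\dots,y[k]$. It is *physical* if $c[k]$ depends only on $y[0],\dots,y[k-1]$.

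The second class describes the oscillator regulation of [1]. Applying frequency steps $u[k]$ changes the weighted mean by a sequence satisfying

$$c[k+1]-2c[k]+c[k-1]=q^{\sf T}u[k].$$

The known effects of the inputs can be subtracted from the measurements, so steering does not change the available information. In EEM synchronization, $q^{\sf T}u[k]$ is the collective input. If $q$ is a coordinate vector, $\zeta$ is an individual steered clock.

Define the estimated phase, frequency and frequency change by

$$e[k]:=P_k\zeta[k],\qquad g[k]:=P_k(\zeta[k]-\zeta[k-1]),\qquad a[k]:=P_k\triangle_1^2\zeta[k-1].$$

The sum $\zeta[k]=\varepsilon[k]+e[k]$ is orthogonal. Thus the Kalman time scale has the least mean-square time error, and the excess is

$$\mathcal E[k]:=\|\zeta[k]\|^2-\|\varepsilon[k]\|^2=\|e[k]\|^2.$$

Put $b[k]:=\pi_{k+1}\triangle_1^2\zeta[k-1]$. Another orthogonal decomposition gives

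$$2\sigma_{\sf A}^2(1,k-1;\zeta)=\|a[k]\|^2+\|b[k]\|^2+\|(I-P_{k+1})q^{\sf T}d[k+1]\|^2.$$

A real-time algorithm can choose $a[k]$ and $b[k]$ freely. A physical algorithm can choose $a[k]$, while $b[k]=\pi_{k+1}q^{\sf T}d[k+1]$ is fixed.

Let $\mathcal A[k]$ be the excess of this Allan variance over its minimum in the class considered. Then $2\mathcal A[k]=\|a[k]\|^2+\|b[k]\|^2$ in the real-time class, and $2\mathcal A[k]=\|a[k]\|^2$ in the physical class.

The definitions also give

$$
\begin{aligned}
e[k+1]&=e[k]+g[k]+a[k]+\eta_1[k+1],\\
g[k+1]&=g[k]+a[k]+\eta_2[k+1],
\end{aligned}\tag{18}
$$

where

$$\eta_2[k+1]:=b[k]+\pi_{k+1}(z_q[k]-z_q[k-1]),\qquad \eta_1[k+1]:=\eta_2[k+1]+\pi_{k+1}z_q[k].$$

Both terms are annihilated by $P_k$. If $\zeta$ is physical or $\|b[k]\|$ is bounded, (7) implies

$$\|\eta_1[k]\|=L[k]+O(1),\qquad \|\eta_2[k]\|=O(1).\tag{19}$$

Every algorithm is thus reduced to a controlled double integrator.

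#### 4.3.2 Sharp Bound for Short-Term Stability

**Theorem 4.** Let $f=f_\gamma$ with $1\le\gamma<2$, let $\kappa>0$ and $\alpha>0$, and take $\ell_k$ from (13). In either the real-time or the physical class,

$$\limsup_{k\to\infty}\mathcal A[k]\le\alpha\quad\Longrightarrow\quad \limsup_{k\to\infty}\frac{\mathcal E[k]}{\ell_k^{8/3}}\ge\frac34(2\alpha)^{-1/3}.\tag{20}$$

Both relations hold as limits with equality under the feedback

$$a[k]=-\omega_k^2e[k]-\sqrt2\,\omega_kg[k]\qquad(k\ge2),\tag{21}$$

where $\omega_k:=\sqrt2\,(2\alpha/\ell_k^2)^{1/3}$, and where $b[k]=0$ is chosen in the real-time class.

*Proof.* *Lower bound.* Let $\Delta$ be the second limit superior in (20). We may assume that it is finite. For large $K$, put

$$n:=\lfloor K^{3/4}\rfloor,\qquad \ell:=\ell_K,\qquad \omega:=\omega_K.$$

As $K\to\infty$, we have $\omega\to0$, $n\omega\to\infty$, and $\ell_k/\ell\to1$ uniformly on $[K,K+2n]$. On this interval, $\|a[k]\|=O(1)$ and $\|e[k]\|=O(\omega^{-2})$.

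Iterating (18) gives

$$P_ke[k+j]=e[k]+jg[k]+\sum_{i=0}^{j-1}(j-i)P_ka[k+i].$$

Taking $j=\lceil1/\omega\rceil$ shows that $\|g[k]\|=O(\omega^{-1})$ on $[K,K+n]$. Hence $X[k]:=(\omega^2e[k],\omega g[k])^{\sf T}$ is bounded in norm there, and

$$X[k+1]=X[k]+\omega\begin{bmatrix}X_2[k]+\omega a[k]\\ a[k]\end{bmatrix}+\begin{bmatrix}\omega^2\eta_1[k+1]\\ \omega\eta_2[k+1]\end{bmatrix}.$$

Since $\omega^3\ell^2=4\sqrt2\,\alpha$, (19) shows that the last vector has covariance $\omega\,{\sf diag}(4\sqrt2\,\alpha,0)+o(\omega)$.

Consider the classical quadratic value function of the double integrator,

$$W(X):=\sqrt2X_1^2+2X_1X_2+\sqrt2X_2^2.$$

It satisfies

$$\nabla W(X)\cdot(X_2,a)=(a+X_1+\sqrt2X_2)^2-X_1^2-a^2.$$

The noise has conditional mean zero. Therefore, uniformly for $K\le k<K+n$,

$$\mathbb EW(X[k+1])-\mathbb EW(X[k])\ge\omega\bigl(8\alpha-\|X_1[k]\|^2-\|a[k]\|^2-o(1)\bigr).$$

Here $\|a[k]\|^2\le2\alpha+o(1)$ and $\|X_1[k]\|^2\le4(2\alpha)^{4/3}\Delta+o(1)$. Summing over the interval gives

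$$O(1)\ge n\omega\bigl(6\alpha-4(2\alpha)^{4/3}\Delta-o(1)\bigr).$$

Since $n\omega\to\infty$, this proves (20).

*Attainment.* Apply (21). Now put $X[k]:=(\omega_k^2e[k],\omega_kg[k])^{\sf T}$ and $Z_k:=\mathbb E[X[k]X[k]^{\sf T}]$. Since $\omega_{k+1}/\omega_k=1+O(1/k)=1+o(\omega_k)$,

$$Z_{k+1}=M_kZ_kM_k^{\sf T}+\omega_k\,{\sf diag}(4\sqrt2\,\alpha,0)+o(\omega_k),$$

where

$$M_k=I+\omega_kJ+o(\omega_k),\qquad J:=\begin{bmatrix}0&1\\-1&-\sqrt2\end{bmatrix}.$$

The matrix

$$Z:=\alpha\begin{bmatrix}6&-2\sqrt2\\-2\sqrt2&2\end{bmatrix}$$

solves $JZ+ZJ^{\sf T}+{\sf diag}(4\sqrt2\,\alpha,0)=0$. Thus

$$Z_{k+1}-Z=M_k(Z_k-Z)M_k^{\sf T}+o(\omega_k).$$

The eigenvalues of $J$ are $(-1\pm i)/\sqrt2$. In a basis that diagonalizes $J$, we have $|M_k|\le1-\omega_k/2$ for large $k$. Since $\sum_k\omega_k=\infty$, it follows that $Z_k\to Z$. Consequently,

$$\|a[k]\|^2=\|X_1[k]+\sqrt2X_2[k]\|^2\to2\alpha,\qquad \omega_k^4\,\mathcal E[k]\to6\alpha.$$

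These are the claimed limits. ∎

The physical version of (21) is realized by the collective input

$$q^{\sf T}u[k]=a[k]-P_kq^{\sf T}d[k+1].$$

It feeds back the unobservable state estimate, as proposed in [1]. It also cancels the predicted frequency change, and its bandwidth decreases with age, like $(\log k)^{-2/3}$ for flicker noise.

#### 4.3.3 Sharp Order for Stability at All Averaging Times

By (14), free-running clock $i$ has Allan variance between $\sigma_{2i}^2m/3$ and $Cm$. The condition

$$\sup_{m\ge1,\;k\ge0}\frac{\sigma_{\sf A}^2(m,k;\zeta)}{m}<\infty\tag{22}$$

therefore says that $\zeta$ is never worse than a constant multiple of the best clock.

**Theorem 5.** Let $f=f_\gamma$ with $1\le\gamma<2$, and let $\kappa>0$. Every real-time time scale satisfying (22) has

$$\limsup_{k\to\infty}\mathcal E[k]/\ell_k^3>0.$$

The physical feedback (21) with $\omega_k:=1/\ell_k$ satisfies (22) and $\mathcal E[k]=O(\ell_k^3)$.

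*Proof.* Take $m=\lfloor\epsilon\ell_k\rfloor$ for a small constant $\epsilon>0$. Since $m=o(k)$, the quantity $\bar L$ of Theorem 2 is asymptotic to $\ell_k$. By (15) and (22),

$$\|\triangle_m^2e[k]\|\ge\sqrt{2m}\,\bar L-Cm^{3/2}.$$

For sufficiently small $\epsilon$, this exceeds a positive multiple of $\ell_k^{3/2}$ for all large $k$. The same then holds for at least one of $\|e[k]\|$, $\|e[k+m]\|$ and $\|e[k+2m]\|$. This proves the lower bound.

For attainment, use $X[k]$ and the diagonalizing basis from the second part of the preceding proof. With $\omega_k=1/\ell_k$, we still have $1/k=o(\omega_k)$, and the noise covariance is $O(\omega_k^2)$. Hence, for large $k$,

$$\|X[k+1]\|^2\le(1-\omega_k/2)\|X[k]\|^2+C\omega_k^2.$$

Dividing by $\omega_{k+1}=\omega_k(1+o(\omega_k))$ shows that $\|X[k]\|^2=O(\omega_k)$. Thus

$$\|e[k]\|^2=O(\ell_k^3),\qquad \|a[k]\|^2=O(1/\ell_k).\tag{23}$$

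It remains to prove $\|\triangle_m^2\zeta[k]\|\le Cm^{3/2}$. We may assume that $k+2m$ is large. Put $\ell:=\ell_{k+2m}$. If $m\ge\ell$, then (15) and (23) give

$$\|\triangle_m^2\zeta[k]\|\le C\bigl(\sqrt m\,\ell+m^{3/2}+\ell^{3/2}\bigr)=O(m^{3/2}).$$

If $m<\ell$, then $m=o(k)$ and $\ell_k\sim\ell$. With the coefficients $t_s$ of (14),

$$\triangle_m^2\zeta[k]=\sum_st_sa[s-1]+\triangle_m^2z_q[k]-\sum_n\sum_{s>n}t_s\,\pi_nq^{\sf T}d[s].$$

By (23), the first term has norm $O(m^2\ell^{-1/2})=O(m^{3/2})$. The second has norm $O(m^{3/2})$. By orthogonality in $n$, (7) and Young's inequality, the squared norm of the third is $O(\sum_st_s^2)=O(m^3)$. This proves (22). ∎

Theorems 4 and 5 answer **Q4**. Under flicker noise, short-term stability costs an excess mean-square time error of order $(\log k)^{8/3}$. Stability at all averaging times costs order $(\log k)^3$.

## 5 Concluding Remarks

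Within the model (2)–(4) with $\kappa>0$, the two structural results of [1] have different limits. Convergence of the unobservable phase gain extends exactly to added noise of bounded variance. The EEM interpretation extends exactly to added noise with square-summable autocovariance. Flicker noise is the first power law for which the gain diverges.

The time error that must be given up to restore stability is very small. It is polylogarithmic under flicker noise, whereas the mean-square time error itself has order $k^3$. The Kalman time scale becomes unstable by removing this last part, and a slowly narrowing collective loop avoids the instability at the least possible asymptotic cost.

The instability in Theorem 2 concerns the minimum mean-square time scale. It is not claimed for reduced Kalman time scales or for filters with frozen gains, although Theorems 4 and 5 apply to them. Our feedback uses exact conditional expectations. Attaining the same bounds with a small filter state, and treating ensembles with random run noise such as those of [4], remain open.
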